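\documentclass{article}
\usepackage{amsfonts,amssymb,mathrsfs,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Controlled Quantum Flows: When Does Feedback Preserve Unitarity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controlled quantum flow solves a Hudson--Parthasarathy equation whose $SLH$-coefficients depend on a measurement record. For bounded coefficients the solution has been taken to be unitary, and the equivalence of the input and output pictures rests on this. We show that unitarity can fail for smooth feedback laws, and give criteria for it, for finite-dimensional systems with bounded coefficients. Consider one homodyne channel, with $S$ and $L$ smooth functions of the present value of the integrated photocurrent, with bounded derivatives. Then the evolution is unitary if and only if the spectrum of $S$ is constant. In particular, the ideal phase-locked loop is not unitary. We also prove a quantum form of the Zvonkin--Veretennikov theorem. If $S$ is open loop, and either there is one channel or $S$ has scalar entries, then every bounded Borel dependence of $L$ on time and the present integrated photocurrents gives a unitary evolution. The proof uses entropy production in the time-reversed dynamics. For pure phase feedback through a linear filter whose response near zero has one sign and is comparable to a nondecreasing function, we give a sharp integral test. Finally, photon-counting feedback is unitary for all bounded causal laws.
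\end{abstract}

\section{Introduction}

Unitarity is ordinarily the least troublesome property of an open quantum model. Hudson and Parthasarathy \cite{HP} showed that for bounded constant coefficients it can be read off from the equation of motion: the scattering matrix should be unitary and the Hamiltonian self-adjoint. Measurement feedback enters the theory when the coefficients are allowed to depend on a commutative control process $Z$. These controlled flows were introduced by Bouten and van Handel \cite{BvH}. Gough \cite{G} developed them into a framework for feedback design, in which an input picture based on $Z$ is rotated into an output picture based on the readout $Y=U^*ZU$.

The rotation requires $U$ to be unitary. This is asserted for all bounded controlled coefficients in \cite[Section 3]{BvH}, with the proof deferred, and in \cite[Sections 1.2 and 2]{G} on the strength of the It\=o table. It remains the working assumption in recent treatments \cite{Nurdin}, and the rigorous network theory of \cite{Bouten} also takes unitary evolutions as its components. The It\=o table does give $U^*U=I$. However, it shows only that $UU^*$ and $I$ formally satisfy the same equation, and uniqueness for that equation is precisely what is in doubt.

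Classical probability already contains a warning. For scalar real coefficients, unitarity amounts to strong solvability of the closed-loop equation. The choice $S_t=\operatorname{sgn}Z_t$ leads to Tanaka's equation and the L\'evy transform; endomorphisms of Wiener space of this type were represented by quantum stochastic equations by Attal \cite{Attal}. Tsirelson's drift \cite{Ts} gives a similar example with feedback to $L$. One of these laws is discontinuous, and the other has a pathological memory. On the positive side, Zvonkin and Veretennikov \cite{Zv,Ve} showed that a bounded memoryless drift always gives a strong solution.

We shall see that the positive theorem survives for finite-dimensional quantum systems, but that there is a new obstruction which smoothness does not remove. It is present for $S_t=e^{i\lambda Z_t}$. This describes a homodyne detector whose local oscillator phase follows the integrated photocurrent, as in the phase tracking scheme of Berry and Wiseman \cite{BW}.

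Several of our tools have a history. Strong solvability was characterized through Wiener chaos by Krylov and Veretennikov \cite{KV}, see also \cite{LJR,Kr}. For quantum stochastic equations with unbounded coefficients, co-isometry is tied to conservativity of a dual semigroup \cite{Fag}. Our damping of that semigroup is the device used by Davies \cite{Dav} to build minimal solutions. The link between quantum entropy production and Fisher information is that of the de Bruijn identity \cite{KS}. The main new step is to use entropy to rule out explosion when the coefficients have no regularity at all.

In section \ref{sec:pictures} we construct the flow and its time reversal. Section \ref{sec:quad} treats quadrature feedback to $H$, $L$ and $S$ in turn, and section \ref{sec:count} treats photon counting.

\subsection{Quantum Stochastic Evolutions}

Throughout, the initial space is $\h=\mathbb{C}^d$ and there are $n$ channels, with $d,n<\infty$. The time horizon $T$ is finite but arbitrary. We write $\Gamma_I$ for the Fock space over $L^2(I;\mathbb{C}^n)$, $\Gamma=\Gamma_{[0,T]}$, and $e(f)$ for the exponential vector of a bounded function $f$. The equation is
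\begin{equation}\label{qsde}
dU_t=\Big\{\sum_jL_j\,dB_j^*-\sum_{j,k}L_j^*S_{jk}\,dB_k+\sum_{j,k}(S_{jk}-\delta_{jk})\,d\Lambda_{jk}+K\,dt\Big\}U_t ,
\end{equation}
with $U_0=I$ and $K=-iH-\frac12L^*L$. Here $S$ is unitary on $\h\otimes\mathbb{C}^n$ and $H=H^*$. Channel indices are summed in products such as $L^*L$ and $L\rho L^*$. A coefficient is \emph{open loop} if it is a bounded Borel function of time alone.

\subsection{Controlled Flows}

For quadrature feedback the control process is $Z_j=B_j+B_j^*$. We identify $\Gamma$ with the $L^2$ space of the Brownian motion $Z$. For photon counting it is $Z_j=\Lambda_{jj}$. In either case, \emph{controlled} coefficients are bounded, matrix-valued, predictable functionals of $Z$. The solution of (\ref{qsde}) is then always an isometry. The first three theorems concern quadrature feedback.

\begin{theorem}[Feedback to the coupling]\label{thm:L}
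Let $S$ be open loop, and suppose that $n=1$ or that the entries $S_{jk}(t)$ are scalars. Let $L_t=L(t,Z_t)$ with $L$ bounded and Borel, and let $H$ be any controlled Hamiltonian. Then $U_t$ is unitary for all $t$.
\end{theorem}

Write $C_b^\infty$ for the smooth functions on $\mathbb{R}$ that are bounded together with all their derivatives.

\begin{theorem}[Spectral criterion]\label{thm:S}
Let $n=1$ and $S_t=S(Z_t)$ with $S\in C_b^\infty$, and let $H$ be any controlled Hamiltonian.
\begin{itemize}
\item[(a)] If the spectrum of $S(x)$ is independent of $x$, and $L_t=L(t,Z_t)$ with $L$ bounded and Borel, then $U_t$ is unitary for all $t$.
\item[(b)] If the spectrum of $S(x)$ depends on $x$, and $L_t=L(Z_t)$ with $L\in C_b^\infty$, then the range of $U_t$ has infinite codimension for every $t>0$.
\end{itemize}
\end{theorem}

Thus the loop may rotate the eigenvectors of $S$, but may not move an eigenphase by any amount. One might hope to repair this by smoothing the photocurrent before feeding it back.

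\begin{theorem}[Filtered phase feedback]\label{thm:filter}
Let $d=n=1$, $L=H=0$ and $S_t=e^{iW_t}$, where $W_t=\int_0^th(t-s)\,dZ_s$ with $h$ real, locally bounded and Borel. Suppose that on some interval $[0,\delta]$ the function $h$ does not change sign and $c\,h_0\le|h|\le h_0$, with $c>0$ and $h_0$ nondecreasing. If
\begin{equation}\label{loglog}
\int_0^\delta\log\log\Big(e+\frac1{h_0(u)}\Big)\,du=\infty ,
\end{equation}
then $U_t$ is unitary for all $t$. Otherwise it is unitary for no $t>0$.
\end{theorem}

A dead time satisfies (\ref{loglog}). The impulse response of a nonzero finite-dimensional time-invariant linear filter behaves like a multiple of $u^m$ near zero, and never satisfies it.

\begin{theorem}[Photon counting]\label{thm:count}
For photon-counting feedback with arbitrary controlled coefficients, $U_t$ is unitary for all $t$.
\end{theorem}

\section{The Input and Output Pictures}\label{sec:pictures}

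Until section \ref{sec:count}, $Z$ is the quadrature process. Let $M^f_{t,s}$ be the solution of the linear It\=o equation
\begin{equation}\label{sde}
dM=\sum_j(L+Sf)_j\,M\,dZ_j+(K-L^*Sf)\,M\,dt,\qquad M_{s,s}=I .
\end{equation}
It is an almost surely invertible matrix.

\begin{lemma}\label{lem:iso}
For $\eta\in\h\otimes\Gamma_{[0,s]}$, the formula
\[
U_{t,s}\big(\eta\otimes e(f1_{[s,T]})\big)=M^f_{t,s}\eta\otimes e(f1_{[t,T]})
\]
defines isometries with $U_{t,s}U_{s,r}=U_{t,r}$, and $U_t=U_{t,0}$ is the solution of (\ref{qsde}). It is strongly continuous in $t$, and under bounded convergence in measure of the coefficients. It is unitary if the coefficients are open loop.
\end{lemma}

\begin{proof}
On $e(f)$, integration against $dB_j^*$, $dB_k$ and $d\Lambda_{jk}$ acts as integration against $dZ_j$, $f_k\,dt$ and $f_k\,dZ_j$. Since $e(f1_{[0,t]})$ is the stochastic exponential of $\int f\cdot dZ$, equation (\ref{qsde}) becomes (\ref{sde}). The identity
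\begin{equation}\label{isoid}
(L+Sf)^*(L+Sg)+(K-L^*Sf)^*+(K-L^*Sg)=f^*g
\end{equation}
and It\=o's formula show that inner products are preserved. Composition and continuity follow from the same properties of (\ref{sde}).

In the open-loop case, $\E[\overline{e(g)}M^f_{t,0}]$ solves the ordinary differential equation with generator $K+g^*L-L^*Sf+g^*Sf$. Taking adjoints shows that $U_T^*$ is the time reversal of the evolution with time-reversed coefficients $(S^*,-S^*L,-H)$. It is therefore an isometry too.
\end{proof}

By the composition law, if $U_T$ is unitary then so is every $U_{t,s}$. The next result identifies what is lost when it is not.

\begin{proposition}\label{prop:povm}
The measure $A\mapsto U_T^*1_A(Z)U_T$, which gives the statistics of the readout, is projection-valued if and only if $U_T$ is unitary.
\end{proposition}

\begin{proof}
Sufficiency is clear. If the measure is projection-valued, then $U_TU_T^*$ commutes with every $1_A(Z)$. The range of $U_T$ therefore contains $1_A(Z)M^0_{T,0}u$ for all $A$ and all $u\in\h$. These vectors are total because $M^0_{T,0}$ is invertible.
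\end{proof}

So the output picture, with $Y$ a commuting family of sharp observables carrying the readout statistics, is available exactly in the unitary case.

\begin{observation}\label{obs:delay}
Delay all the coefficients by $\varepsilon>0$, using $(I,0,0)$ before time $\varepsilon$. Then $U_{s+\varepsilon,s}$ is a direct integral, over the past record, of open-loop unitaries. Hence the delayed flow is unitary. By Lemma \ref{lem:iso} it converges strongly to $U_t$ as $\varepsilon\to0$. Every controlled flow is thus an instantaneous feedback limit of unitary flows.
\end{observation}

\subsection{The Backward Evolution}

Suppose that $H=0$ and that $S,L$ are Borel functions of $(t,Z_t)$. Let $U^x_{T,s}$ be the isometry of $\h\otimes\Gamma_{[s,T]}$ obtained by evaluating them along $X_t=x+Z_t-Z_s$. Then $U_{T,s}$ is the direct integral of these operators with $x=Z_s$. For $F:\mathbb{R}^n\to\h$ and $0<\nu\le\frac14$, put
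\[
\zeta_s(x)=(U^x_{T,s})^*F(X_T),\qquad \xi_s=r^{\Lambda/2}\zeta_s,\qquad r=1-\nu ,
\]
where $\Lambda$ is the total photon number on $[s,T]$. We view $\xi$ as a random element of a Hilbert space $\mathcal{H}$, evolving in a reversed time $\tau$. There are two convenient frames.
\begin{itemize}
\item \emph{Flat frame:} $\mathcal{H}=L^2(\mathbb{R}^n,dx;\h)$, $\tau=T-s$, $a=S^*\nabla_x$ and $\ell=S^*L$.
\item \emph{Gaussian frame:} $x=\sqrt s\,y$, $\mathcal{H}=L^2(\mathbb{R}^n,\gamma(dy);\h)$ with $\gamma$ standard normal, $\tau=\log(T/s)$, $a=S^*\nabla_y$ and $\ell=\sqrt s\,S^*L$.
\end{itemize}
In both, let $\mathcal{V}\subset\mathcal{H}$ be the domain of the gradient, and set
\[
D=a-\ell,\qquad G=-\tfrac12a^*a+\ell^*a-\tfrac12\ell^*\ell .
\]
Then $2\operatorname{Re}\langle v,Gv\rangle=-\|Dv\|^2$ on $\mathcal{V}$. Let $\beta$ be the Brownian motion in the time $\tau$ given by $Z_T-Z_s$ in the flat frame, and by $\int_s^Tt^{-1/2}dZ_t$ in the Gaussian frame.

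\begin{lemma}\label{lem:back}
For $F\in\mathcal{H}$, the process $\xi$ is the variational solution of
\begin{equation}\label{spde}
d\xi=G\xi\,d\tau+\sqrt r\,\sum_iD_i\xi\,d\beta_i,\qquad \xi(0)=F .
\end{equation}
In particular,
\begin{equation}\label{energy}
\E\|\xi(\tau)\|^2+\nu\int_0^\tau\E\|D\xi\|^2\,d\sigma=\|F\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have the coercivity estimate
\[
2\operatorname{Re}\langle v,Gv\rangle+r\|Dv\|^2\le-\tfrac\nu2\|av\|^2+C\|v\|^2 .
\]
By \cite{KR}, equation (\ref{spde}) therefore has a unique solution that is continuous in $\mathcal{H}$ and square integrable in $\mathcal{V}$ on bounded time intervals, and It\=o's formula holds for its squared norm. This gives (\ref{energy}) for the solution, which it remains to identify.

The partial inner product of $e(f)$ with $\zeta_s(x)$ is $v^f(s,x)=\E[(M^f_{T,s})^*F(X_T)]$. It is the variational solution of
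\[
\partial_sv+\tfrac12\Delta v+(L+Sf)^*\nabla v+(K-L^*Sf)^*v=0,\qquad v(T)=F .
\]
For smooth coefficients and $F\in C_c^\infty$ this is the Feynman--Kac formula. In general, approximate $L+Sf$ and $K-L^*Sf$ boundedly and almost everywhere. The expectations converge because $X_t$ has a density, and the variational solutions converge by the energy estimate.

In the two frames this equation reads $v'=Gv+g^*Dv$, with $g=f$ and $g=\sqrt s\,f$ respectively. By It\=o's formula, the partial inner product of $e(f)$ with the solution of (\ref{spde}) satisfies $v'=Gv+\sqrt r\,g^*Dv$. It therefore equals $v^{\sqrt rf}$, which is the partial inner product of $e(f)$ with $r^{\Lambda/2}\zeta_s$.
\end{proof}

The question of unitarity is thus whether the loss of norm in (\ref{energy}) disappears as $\nu\to0$.

\section{Quadrature Feedback}\label{sec:quad}

\subsection{Feedback to the Hamiltonian}

\begin{proposition}\label{prop:H}
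Whether $U_{T,s}$ is unitary does not depend on the controlled Hamiltonian $H$.
\end{proposition}

\begin{proof}
Let $U^0$ have the same $S,L$ and Hamiltonian $H^0$, and suppose that $U^0_{T,s}$ is unitary. Then so is $U^0_{t,u}$ for $s\le u\le t\le T$. Variation of constants in (\ref{sde}) gives
\[
U_{t,s}=U^0_{t,s}-i\int_s^tU^0_{t,u}(H-H^0)_uU_{u,s}\,du .
\]
Hence $U^{0*}_{t,s}U_{t,s}$ solves the Schr\"odinger equation with the bounded self-adjoint Hamiltonian $U^{0*}_{t,s}(H-H^0)_tU^0_{t,s}$. Its Dyson series converges in norm and is unitary.
\end{proof}

\subsection{Feedback to the Coupling Operator}

We now prove Theorem \ref{thm:L}. We may take $H=0$, and we work in the Gaussian frame with $\|F\|=1$. Here $N=a^*a$ is the Ornstein--Uhlenbeck number operator. The aim is to show that no probability escapes to $N=\infty$. Entropy will control the flux between comparable values of $N$, and a separate decay estimate will control the flux between distant values.

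Let $Q$ be the projection onto $\{N\le m\}$, which has finite rank. Let $\xi^m$ solve (\ref{spde}) with $F,G,D_i$ replaced by $QF$, $QGQ$, $QD_iQ$. The error $\epsilon=Q\xi-\xi^m$ starts at zero. It solves the same finite-dimensional equation, with forcing terms $QG(I-Q)\xi$ and $\sqrt r\,QD_i(I-Q)\xi$. Since $QN(I-Q)=0$, coercivity gives
\[
\frac{d}{d\tau}\E\|\epsilon\|^2\le\E\|\epsilon\|^2+C_\nu\E\|(I-Q)\xi\|_{\mathcal{V}}^2 .
\]
So for fixed $\nu$ and $\tau$,
\begin{equation}\label{galerkin}
\rho:=\E|\xi^m\rangle\langle\xi^m|\ \longrightarrow\ \rho^\nu:=\E|\xi\rangle\langle\xi|\quad\text{in trace norm as }m\to\infty .
\end{equation}

In the next three lemmas we work on $Q\mathcal{H}$, and keep the names $a_i,\ell_i,D_i,G$ for the compressed operators. With $k$ the compression of the original $\ell^*\ell$, we have
\begin{equation}\label{master}
\rho'=G\rho+\rho G^*+rD\rho D^*,\qquad G=-\tfrac12N+\ell^*a-\tfrac12k .
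\end{equation}
Also $\rho\ge0$ and $\tr\rho\le1$. The operator $a_i$ lowers $N$ by one, and
\begin{equation}\label{props}
\sum_ia_i^*a_i=N,\quad \sum_ia_ia_i^*\le N+n,\quad \|\ell_i\|\le Ce^{-\tau/2},\quad \ell^*\ell\le k\le Ce^{-\tau}.
\end{equation}
The second relation is where the assumption on the entries of $S$ is used. Constants $C$ may depend on $d,n,T$ and $\sup\|L\|$, but not on $m$ or $\nu$. We use the weighted trace norm
\[
\tn{X}=\int_0^\infty e^{-\tau/2}\|X(\tau)\|_1\,d\tau .
\]

\begin{lemma}[Entropy production]\label{lem:ent}
For any projection $\Pi$ of rank at most $R\ge1$,
\[
\tn{\Pi[a_i,\rho]\Pi}\le C(1+\log R)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\delta=1/R$. Define $f,g$ by $f(0)=g(0)=0$, $f'(u)=\log(1+u/\delta)$ and $g'(u)=u/(u+\delta)$. For $u,v\ge0$,
\begin{equation}\label{convex}
g(u)-g(v)-v\big(f'(u)-f'(v)\big)=\int_v^u\frac{w-v}{w+\delta}\,dw\ge\frac{(u-v)^2}{2(u+v+\delta)} .
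\end{equation}
In an eigenbasis of $\rho(\tau)$, with eigenvalues $\omega_\alpha$, define
\[
\mathcal{I}(X)=\sum_{i,\alpha,\beta}|(X_i)_{\alpha\beta}|^2\,\frac{(\omega_\alpha-\omega_\beta)^2}{\omega_\alpha+\omega_\beta+\delta}
\]
for a family $X=(X_i)$. Since $G+G^*\le-rD^*D$ and $f'\ge0$, equations (\ref{master}) and (\ref{convex}) give
\begin{align*}
\frac{d}{d\tau}\tr f(\rho)&\le r\sum_{i,\alpha,\beta}|(D_i)_{\alpha\beta}|^2\,\omega_\beta\big(f'(\omega_\alpha)-f'(\omega_\beta)\big)\\
&\le r\sum_i\tr\big(g(\rho)[D_i,D_i^*]\big)-\frac r2\,\mathcal{I}(D).
\end{align*}
We have $\mathcal{I}(\ell)\le C$, so $\mathcal{I}(D)\ge\frac12\mathcal{I}(a)-C$. As $0\le g(\rho)\le\rho$, the terms $\sum_i[a_i,a_i^*]$ and $\sum_i[\ell_i,\ell_i^*]$ contribute at most $C$, by (\ref{props}). For the cross terms we use
\[
|g(u)-g(v)|^2\le\frac{(u-v)^2}{u+v+\delta}\,(u+v).
\]
The Cauchy--Schwarz inequality then gives $|\tr(g(\rho)[a_i,\ell_i^*])|\le C\,\mathcal{I}(a)^{1/2}$. Altogether,
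\[
\frac{d}{d\tau}\tr f(\rho)\le C-\tfrac1{16}\mathcal{I}(a).
\]
But $0\le\tr f(\rho)\le\log(1+R)$. Hence $\int_0^\tau\mathcal{I}(a)\le C(\tau+\log(1+R))$, and
\[
\int_0^\infty e^{-\tau/2}\,\mathcal{I}(a)\,d\tau\le C(1+\log R).
\]
Finally, if $B=\Pi B\Pi$ is a contraction, then
\[
|\tr(B[a_i,\rho])|^2\le\mathcal{I}(a)\sum_{\alpha,\beta}|B_{\beta\alpha}|^2(\omega_\alpha+\omega_\beta+\delta)\le3\,\mathcal{I}(a).
\]
So $\|\Pi[a_i,\rho]\Pi\|_1^2\le3\,\mathcal{I}(a)$, and Cauchy--Schwarz in $\tau$ finishes the proof.
\end{proof}

Fix a smooth nonincreasing function $\theta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\theta_j=\theta(2^{-j}N)$, $P_0=\theta_0$, and $P_j=\theta_j-\theta_{j-1}$ for $j\ge1$. As in a paraproduct decomposition, we split $\rho$ into near and far blocks:
\begin{equation}\label{split}
\rho=\sum_{|j-l|<8}P_j\rho P_l+\sum_{j\ge8}(\Omega_j+\Omega_j^*),\qquad \Omega_j=P_j\rho\,\theta_{j-8}.
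\end{equation}
Let $\mathcal{N}=(1+N)^{1/2}$ and $w_J=\min(1,2^{-J/2}\mathcal{N})$.

\begin{lemma}[Decay of far blocks]\label{lem:far}
For $J\ge8$,
\[
\sum_{j\ge J}2^{j/2}\tn{\Omega_j}\le C2^{-J/2}+C\int_0^\infty e^{-\tau/2}\tr(\rho w_J)\,d\tau .
\]
\end{lemma}

\begin{proof}
Write $\Omega_j'=-\frac12\{N,\Omega_j\}+E_j$. By (\ref{master}),
\[
E_j=P_j\Big(ra\rho a^*+\big(\ell^*a\rho-ra\rho\ell^*+\text{h.c.}\big)+r\ell\rho\ell^*-\tfrac12\{k,\rho\}\Big)\theta_{j-8}.
\]
The ranges of $\Omega_j$ and $E_j$ lie in $\{N\ge2^{j-1}\}$. Duhamel's formula therefore gives
\begin{equation}\label{duh}
\tn{\Omega_j}\le2^{2-j}\big(1+\tn{E_j}\big).
\end{equation}

We estimate the terms of $E_j$. The commutators of $a_i$ with $P_j$ and $\theta_{j-8}$ have norm $O(2^{-j/2})$. So $P_ja\rho a^*\theta_{j-8}$ differs from $a\Omega_ja^*$ by $O(1)$ in trace norm. The rows of $\Omega_j$ lie in $\{N\le2^{j+1}\}$ and its columns in $\{N\le2^{j-7}\}$, so
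\[
\|a\Omega_ja^*\|_1\le2^{j-3}\|\Omega_j\|_1 .
\]
This term can be absorbed on the left of (\ref{duh}). The terms containing $k$, or two factors of $\ell$, are $O(1)$. Each of the four cross terms has trace norm at most $C\|\mathcal{N}\rho\theta_{j+2}\|_1+C\|\mathcal{N}\theta_{j+2}\rho\|_1$. With $y_j=2^{j/2}\tn{\Omega_j}$, we obtain
\[
y_j\le C2^{-j/2}\big(1+\tn{\mathcal{N}\rho\theta_{j+2}}+\tn{\mathcal{N}\theta_{j+2}\rho}\big).
\]

Now substitute (\ref{split}) on the right. Put $\mathcal{Y}=\sum_{j\ge8}y_j$, which is a finite sum, and $\mu_l=\int_0^\infty e^{-\tau/2}\tr(P_l\rho)\,d\tau$. The far blocks contribute at most $C\mathcal{Y}$ to the bracket. The near blocks satisfy $\|P_l\rho P_{l'}\|_1\le\tr(P_l\rho)+\tr(P_{l'}\rho)$, and contribute only when $l,l'\le j+10$. Thus
\[
y_j\le C2^{-j/2}(1+\mathcal{Y})+C\sum_{l\le j+10}2^{(l-j)/2}\mu_l .
\]
Summing over $j\ge J$,
\begin{equation}\label{ysum}
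\sum_{j\ge J}y_j\le C2^{-J/2}(1+\mathcal{Y})+C\sum_l\min(1,2^{(l-J)/2})\,\mu_l .
\end{equation}
We have $\sum_l\mu_l\le2$ and $y_j\le2^{1+j/2}$. Taking one fixed $J$ with $C2^{-J/2}\le\frac12$ shows that $\mathcal{Y}\le C$. Inserting this bound in (\ref{ysum}) proves the lemma.
\end{proof}

For an integer $M\ge1$, we now choose
\[
\nu=e^{-3M},\qquad \chi(x)=e^{-4\nu x}\,\theta\big(M^{-1}\log(1+x)\big),
\]
and write $\chi$ also for $\chi(N)$. This function vanishes for $1+x\ge e^{2M}$ and tends pointwise to $1$ as $M\to\infty$. For $x\ge0$ it satisfies
\begin{equation}\label{chi}
(1+x)|\chi'(x)|+(1+x)^2|\chi''(x)|\le C/M .
\end{equation}

\begin{lemma}[Flux]\label{lem:flux}
For $J\ge8$ there is a constant $C_J$, independent of $m$ and $M$, such that
\[
\tn{[a_i\rho,\chi]}\le\frac{C}{\sqrt M}+\frac{C_J}{M}+C2^{-J/2}+C\int_0^\infty e^{-\tau/2}\tr(\rho w_J)\,d\tau .
\]
\end{lemma}

\begin{proof}
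We have $[a_i\rho,\chi]=[a_i,\chi]\rho+a_i[\rho,\chi]$, and $\|[a_i,\chi]\|\le C/M$ by (\ref{chi}). Insert (\ref{split}) in the second term. The far blocks with $j<J$ contribute at most $C_J/M$, by (\ref{chi}). Those with $j\ge J$ are controlled by Lemma \ref{lem:far}.

Consider a near block $X=P_j\rho P_l$. It commutes with $\chi$ unless $j\le3M+8$. Let $\Pi_j$ project onto $\{2^{j-9}\le1+N\le2^{j+9}\}$. On this range, $\chi$ differs by a constant from a function $u$, supported in an interval of length $C2^j$, with
\[
|u'|\le C2^{-j}/M,\qquad |u''|\le C2^{-2j}/M .
\]
It follows that $\int|t\,\hat u(t)|\,dt\le C\|u'\|_2^{1/2}\|u''\|_2^{1/2}\le C2^{-j}/M$. Since $\|[e^{itN},X]\|_1\le|t|\,\|[N,X]\|_1$, we get
\[
\|a_i[X,\chi]\|_1\le C2^{-j/2}M^{-1}\|P_j[N,\rho]P_l\|_1 .
\]
Next, $[N,\rho]=\sum_q\big(a_q^*[a_q,\rho]+[a_q^*,\rho]a_q\big)$ and $[a_q^*,\rho]=-[a_q,\rho]^*$. Therefore
\[
\|a_i[X,\chi]\|_1\le\frac CM\sum_q\|\Pi_j[a_q,\rho]\Pi_j\|_1 .
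\]
The $\Pi_j$ with $j\le3M+8$ fall into $19$ families of mutually orthogonal projections. All lie under one projection $\Pi$ of rank at most $e^{CM}$. Pinching contracts the trace norm, so the near blocks contribute at most $CM^{-1}\sum_q\tn{\Pi[a_q,\rho]\Pi}$ in total. By Lemma \ref{lem:ent} this is at most $CM^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L}]
\emph{Step 1: the loss of norm vanishes.} Take $m\ge e^{2M}$. Using $D^*\chi D\le2a^*\chi a+2\ell^*\chi\ell$, we find
\begin{align*}
\chi G+G^*\chi+rD^*\chi D\ \ge\ &N\big((1-2\nu)\chi(N-1)-\chi(N)\big)\\
&+\big([\chi,\ell^*]a+\text{h.c.}\big)+QB_MQ .
\end{align*}
Here $B_M=(1-2\nu)\ell^*\chi\ell-\frac12\{\ell^*\ell,\chi\}$ is formed with the uncompressed $\ell$. The first term on the right is nonnegative, because $(1-2\nu)e^{4\nu}\ge1$. For the second,
\[
|\tr(\rho[\chi,\ell_i^*]a_i)|=|\tr(\ell_i^*[a_i\rho,\chi])|\le Ce^{-\tau/2}\|[a_i\rho,\chi]\|_1 .
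\]
We integrate the resulting inequality for $\frac{d}{d\tau}\tr(\chi\rho)$, apply Lemma \ref{lem:flux}, and let $m\to\infty$ using (\ref{galerkin}).

Set $\rho^0=\E|\zeta\rangle\langle\zeta|$, which has trace at most $1$. Since $r^{\Lambda/2}$ is a contraction acting only on the noise, $\rho^\nu\le\rho^0$. Hence
\begin{align*}
\inf_\tau\tr\rho^\nu(\tau)\ \ge\ &\langle F,\chi F\rangle-\frac C{\sqrt M}-\frac{C_J}M-C2^{-J/2}\\
&-C\int_0^\infty e^{-\tau/2}\tr(\rho^0w_J)\,d\tau-\int_0^\infty\big(\tr\rho^0B_M^2\big)^{1/2}d\tau .
\end{align*}
Now $\|B_M\|\le Ce^{-\tau}$, and $B_M\to0$ strongly as $M\to\infty$. Also $w_J\to0$ strongly as $J\to\infty$. Letting first $M$ and then $J$ tend to infinity, dominated convergence gives
\begin{equation}\label{noloss}
\inf_\tau\E\|\xi(\tau)\|^2\longrightarrow1\qquad(\nu=e^{-3M}\to0).
\end{equation}

\emph{Step 2: the initial instant.} Fix $\nu$. By (\ref{energy}) and (\ref{props}), $\int_0^\infty\E\|a\xi\|^2d\tau<\infty$. The Gaussian Poincar\'e inequality then gives times $s\to0$ along which $\xi_s(Z_s)-\eta_s\to0$. Here $\eta_s\in\h\otimes\Gamma_{[s,T]}$ is the mean of $\xi_s$ over $y$, and is in the vacuum on $[0,s]$. Strong continuity and $d<\infty$ imply $U_s\eta_s-\eta_s\to0$, and so $U_s^*\eta_s-\eta_s\to0$. Since $U_s^*$ commutes with the photon number on $[s,T]$,
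\[
\|U_T^*F(Z_T)\|=\|U_s^*\zeta_s(Z_s)\|\ge\|U_s^*\xi_s(Z_s)\|=\|\xi_s(Z_s)\|+o(1).
\]
By (\ref{noloss}), $\|U_T^*F(Z_T)\|=1$. That is, $F(Z_T)$ lies in the range of $U_T$.

\emph{Step 3: all functionals.} The hypotheses are invariant under translations of $t$ and $x$. So for $s<t$ and bounded Borel $F$, Step 2 applied for each $x$ gives $F(Z_t)=U_{t,s}\zeta_s(Z_s)$, with $\zeta$ defined for the horizon $t$. Moreover, $U_{t,s}$ commutes with scalar functionals of the record up to time $s$. Induction on $q$ now shows that the range of $U_{t_q}$ contains every vector
\[
g_1(Z_{t_1})\cdots g_q(Z_{t_q})\,\eta,\qquad \eta\in\h\otimes\Gamma_{[t_q,T]},
\]
with $t_1<\dots<t_q$ and bounded scalar Borel functions $g_i$. For $t_q=T$ these vectors are total.
\end{proof}

\begin{observation}
Take $d=1$, $S=I$, $H=0$ and $L=b/2$ with $b$ real. Then $M^f_{T,0}$ is the square root of the Girsanov density times the stochastic exponential of $\int f\cdot(dZ-b\,dt)$. So $U_T$ is unitary exactly when $Z$ is a functional of $Z-\int b\,dt$. Theorem \ref{thm:L} thus contains Veretennikov's strong existence theorem for unit diffusion. Tsirelson's example shows that the theorem does not extend to arbitrary bounded path-dependent $L$.
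\end{observation}

\subsection{Feedback to the Scattering Matrix}

\begin{proof}[Proof of Theorem \ref{thm:S}(a)]
The spectral projections $\Pi_j(x)$ of $S(x)$ are fixed polynomials in $S(x)$, and so belong to $C_b^\infty$. Let $V$ solve Kato's transport equation
\[
V'=\sum_j\Pi_j'\Pi_j\,V,\qquad V(0)=I .
\]
Then $V\in C_b^\infty$ is unitary and $V^*SV=S(0)$. By It\=o's formula, $V(Z_t)^*M^f_{t,0}$ solves (\ref{sde}) with coefficients
\[
\hat S=S(0),\quad \hat L=V^*LV+(V^*)'V,\quad \hat K=\big(V^*K+(V^*)'L+\tfrac12(V^*)''\big)V .
\]
Differentiating $V^*V=I$ twice, one checks that $\hat K+\hat K^*=-\hat L^*\hat L$. The new Hamiltonian is therefore a bounded controlled one. By Theorem \ref{thm:L}, $V(Z_t)^*U_t$ is unitary.
\end{proof}

For part (b), the guiding picture is as follows. In the backward evolution, photons appear at rate $p^2$, where $p=-i\partial_x$. Each one shifts $p$ by minus the derivative of an eigenphase. The resulting motion $\dot p\propto p^2$ explodes, and the test operator below is modelled on the Laplace transform of its explosion time.

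\begin{proof}[Proof of Theorem \ref{thm:S}(b)]
By Proposition \ref{prop:H} we first take $H=0$. The number of distinct eigenvalues of $S(x)$ is lower semicontinuous, and hence locally constant on a dense open set. On that set the eigenvalues and spectral projections are smooth. If all the eigenvalues had zero derivative there, every $\tr S(x)^q$ would be constant on $\mathbb{R}$, and so would the spectrum.

Thus on some interval $\mathcal{J}$ there is a smooth eigenvalue $e^{i\vartheta(x)}$, separated from the others, with $|\vartheta'|\ge2c>0$. Let $\Pi(x)$ be its projection. Differentiating $S\Pi=e^{i\vartheta}\Pi$ gives
\begin{equation}\label{hf}
i\,\Pi S'S^*\Pi=-\vartheta'\,\Pi .
\end{equation}
We assume that $\vartheta'<0$. In the opposite case, replace $\varphi_R(p)$ by $\varphi_R(-p)$ below.

\emph{Step 1: a test operator.} Work in the flat frame. For an operator $X$, put $\tilde X=SXS^*$ and $\mathscr{L}X=G^*X+XG+D^*XD$. Then
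\begin{align}\label{gen}
\mathscr{L}X={}&p(\tilde X-X)p-\tfrac12[p,[p,X]]+ip(\tilde XL-LX)\nonumber\\
&+i(XL^*-L^*\tilde X)p+L^*\tilde XL-\tfrac12\{L^*L,X\}.
\end{align}
We use the matrix-valued symbol classes $\mathsf{S}^q$, defined by
\[
|\partial_x^\alpha\partial_p^\beta\sigma|\le C_{\alpha\beta}(1+|p|)^{q-\beta}.
\]
For $\sigma_i\in\mathsf{S}^{q_i}$, the product $\mathrm{Op}(\sigma_1)\mathrm{Op}(\sigma_2)$ has symbol $\sigma_1\sigma_2-i\partial_p\sigma_1\partial_x\sigma_2$ modulo $\mathsf{S}^{q_1+q_2-2}$. Operators of order $0$ and their adjoints are bounded on $L^2$ and $H^1$. All bounds are uniform on bounded sets of symbols \cite[Section 18.1]{Hor}.

For $R\ge1$, let $\varphi_R(p)=e^{-R/p}1_{p>0}$, so that $p^2\varphi_R'=R\varphi_R$. Uniformly in $R$, the functions $\varphi_R$, $R\varphi_R'$ and $R\varphi_R/p$ are bounded in $\mathsf{S}^0$, while $\varphi_R'$ and $\varphi_R/p$ are bounded in $\mathsf{S}^{-1}$. Choose $\kappa\in C_c^\infty(\mathcal{J})$ with $0\le\kappa\le1$ and $\kappa=1$ on a subinterval. Put $A=\kappa^2\Pi$ and
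\[
X=\mathrm{Op}(A\varphi_R+\sigma),\qquad \sigma=A_1(x)\varphi_R'+A_2(x)\varphi_R/p ,
\]
where $A_1,A_2\in C_c^\infty(\mathcal{J})$ are still to be chosen.

Since $A$ commutes with $S$, the operator $\tilde X-X$ has symbol
\[
iAS'S^*\varphi_R'+S\sigma S^*-\sigma
\]
modulo a bounded set in $\mathsf{S}^{-2}$. By (\ref{gen}), modulo a bounded set in $\mathsf{S}^0$, the symbol of $\mathscr{L}X$ is
\[
iAS'S^*\,p^2\varphi_R'+i[A,L+L^*]\,p\varphi_R+p^2(S\sigma S^*-\sigma).
\]
Decompose matrices into blocks with respect to $\Pi$ and $I-\Pi$. The commutator $[A,L+L^*]$ is off-diagonal. The diagonal part of $iAS'S^*$ is $|\vartheta'|A$, by (\ref{hf}). Because the eigenvalue is separated from the others, the map $B\mapsto SBS^*-B$ is invertible on off-diagonal matrices, smoothly in $x\in\mathcal{J}$. We can therefore choose $A_1,A_2$, independently of $R$, to cancel both off-diagonal terms. This leaves, in operator norm,
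\[
\mathscr{L}X=R\,|\vartheta'|A\,\varphi_R(p)+O(1),\qquad X=A\,\varphi_R(p)+O(1/R).
\]

Let $X_R=\frac12(X+X^*)$. For Hermitian $b\in C_c^\infty$ we have $\|[b,\varphi_R(p)]\|=O(1/R)$. Hence the Hermitian part of $b^2\varphi_R(p)$ is $b\varphi_R(p)b+O(1/R)$. Apply this with $b=\kappa\Pi$ and with $b=(|\vartheta'|-c)^{1/2}\kappa\Pi$ to obtain
\begin{equation}\label{lyap}
X_R=\kappa\Pi\,\varphi_R(p)\,\kappa\Pi+O(1/R),\qquad \mathscr{L}X_R\ge cR\,X_R-C .
\end{equation}

\emph{Step 2: loss of norm.} Let $\|F\|=1$ and $u(\tau)=\E\langle\xi,X_R\xi\rangle$. Since $X_R$ is bounded on $\mathcal{H}$ and on $\mathcal{V}$, It\=o's formula applies by polarization. It gives
\[
u'=\E\langle\xi,(\mathscr{L}X_R)\xi\rangle-\nu\E\langle D\xi,X_RD\xi\rangle\ge cRu-C-\|X_R\|\,\nu\E\|D\xi\|^2 .
\]
Multiply by $e^{-cR\tau}$, integrate, use (\ref{energy}), and let $\nu\to0$. For $0<s<T$ the result is
\[
\langle F,X_RF\rangle\le\|X_R\|\,e^{-cR(T-s)}+\frac C{cR}+\|X_R\|\Big(1-\int\|\zeta_s(x)\|^2dx\Big).
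\]
Take $F=e^{iqx}F_0$, where $F_0=\Pi F_0$ is a unit vector supported in $\{\kappa=1\}$ and $q$ is large compared with $R$. By (\ref{lyap}), both $\langle F,X_RF\rangle$ and $\|X_R\|$ can be made arbitrarily close to $1$ by taking $R$ large. So $\int\|\zeta_s(x)\|^2dx<1$ for suitable $F$.

If $U^x_{T,s}$ were unitary for almost every $x$, this integral would equal $1$. As $Z_s$ has a positive density, $U_{T,s}$ is not unitary. By Proposition \ref{prop:H}, the same holds for every controlled $H$. The orthogonal complement of the range of $U_{T,s}$ is then nonzero and invariant under the nonatomic algebra of bounded functions of $Z_s$. It is therefore infinite-dimensional, and it is orthogonal to the range of $U_T=U_{T,s}U_s$.
\end{proof}

\subsection{Phase Feedback through a Linear Filter}

In the setting of Theorem \ref{thm:filter}, the defect of unitarity can be computed exactly.

\begin{proposition}\label{prop:dual}
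Let $k$ be real, bounded and Borel, and put $\psi_k=\exp(i\int_0^Tk\,dZ)$. Then $\|U_T^*\psi_k\|^2$ is the probability that there is no explosion by time $T$ for the point process $(u_j)$ with intensity
\begin{equation}\label{intensity}
\Big(-k(T-u)+\sum_{u_j<u}h(u-u_j)\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{sde}), $U_T$ maps the $m$-fold iterated integral of $f$ to $J_m(T)$, where $J_0=1$ and $dJ_m=fe^{iW}J_{m-1}\,dZ$. Put $c_m(t,k)=\E[\overline{J_m(t)}\exp(i\int_0^tk\,dZ)]$. It\=o's formula gives $c_0(t,k)=e^{-\frac12\int_0^tk^2}$ and
\[
c_m(t,k)=\int_0^t\overline{f(s)}\,ik(s)\,e^{-\frac12\int_s^tk^2}\,c_{m-1}\big(s,k-h(s-\cdot)\big)\,ds .
\]
Hence the Fock kernel of $U_T^*\psi_k$ at $t_1<\dots<t_m$ is
\[
e^{-\frac12\int_0^T\tilde k^2}\prod_{j=1}^mi\tilde k(t_j),\qquad \tilde k(s)=k(s)-\sum_{t_j>s}h(t_j-s).
\]
Its squared modulus is the probability density for the process (\ref{intensity}) to have exactly the points $T-t_j$ in $[0,T]$. Now integrate and sum over $m$.
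\end{proof}

For the phase-locked loop $h\equiv\lambda\ne0$, the choice $k\equiv-\lambda$ gives the pure birth process with rates $\lambda^2,4\lambda^2,9\lambda^2,\dots$. Therefore
\[
\big\|U_T^*e^{-i\lambda Z_T}\big\|^2=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2\lambda^2T}<1\qquad(T>0).
\]
By Proposition \ref{prop:povm}, this detector does not perform a projective measurement of the field, although no mode is discarded.

In general (\ref{intensity}) is a nonlinear Hawkes process; see \cite{Zhu} for explosion criteria for such processes. Doubly exponential thresholds are also familiar from nonlinear Volterra equations \cite{Sz}. We give the short argument needed here.

\begin{proof}[Proof of Theorem \ref{thm:filter}]
The vectors $\psi_k$ are total. So $U_T$ is unitary exactly when, for every $k$, explosion by time $T$ has probability zero. Given integers $N_j\uparrow\infty$, let $T_j$ be the time of the $N_j$th point.

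Assume (\ref{loglog}). Take $N_j=2^{3^j}$, and let $\tau_j$ be the length of $\{u\le\delta:h_0(u)\le1/N_{j+1}\}$. Then $\sum_j\tau_j=\infty$. Between $T_j$ and $\min(T_j+\tau_j,T_{j+1},T)$ the intensity is at most $CN_j^2$. By Markov's inequality, the event that $T_{j+1}\le T$ and $T_{j+1}<T_j+\tau_j$ has probability at most
\[
CTN_j^2/(N_j^3-N_j).
\]
This is summable. By the Borel--Cantelli lemma, explosion by time $T$ would force $T_{j+1}-T_j\ge\tau_j$ for all large $j$, which is impossible.

Now assume that the integral is finite. It suffices to consider $T\le\delta$. By symmetry we may suppose that $h\ge0$ on $[0,\delta]$. Take $k\equiv-q$ with $q>0$, and $N_j=\lceil2^{(3/2)^j}\rceil$. Let $\tau_j$ be the length of $\{u\le\delta:h_0(u)<N_j^{-1/8}\}$, so that $\sum_j\tau_j<\infty$. The intensity is always at least $q^2$, and after time $T_j+\tau_j$ it is at least $c^2N_j^{7/4}$. The expected integrated intensity up to $T_j\wedge T$ is at most $N_j$. Hence, for each $J$,
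\[
\E\big[\lim_jT_j\wedge T\big]\le\frac{N_J}{q^2}+\sum_{j\ge J}\Big(\tau_j+\frac{N_{j+1}}{c^2N_j^{7/4}}\Big).
\]
The series converges. Choosing first $J$ and then $q$ large makes the right-hand side less than $T$. So explosion has positive probability.
\end{proof}

\section{Photon Number Feedback}\label{sec:count}

We now view $\Gamma$ as the $L^2$ space of finite configurations $\varsigma$ of points in $[0,T]$, each marked with a channel. Controlled coefficients are bounded Borel functions of $t$ and $\varsigma\cap[0,t)$.

In this representation, (\ref{qsde}) says that the amplitude of $U_T(u\otimes e(f))$ at $\varsigma$ is obtained as follows. Start from $u$, solve $v'=(K-L^*Sf)v$ between points, and apply $(L+Sf)_j$ at each point with mark $j$. Integrating over $\varsigma$ and using (\ref{isoid}) shows again that $U_T$ is an isometry.

\begin{proof}[Proof of Theorem \ref{thm:count}]
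Let $U^{(m)}$ be the evolution up to time $T$ when the controller ignores all counts after the $m$th. Then $U^{(0)}$ is open loop, and so is unitary. For $m\ge1$, decompose
\[
\Gamma=\Gamma^{<m}\oplus\int^\oplus\Gamma_{[t_m,T]}\,d\varsigma .
\]
Here $\Gamma^{<m}$ contains the states with fewer than $m$ photons, and the integral is over $m$-point configurations $\varsigma$, with last point at $t_m$.

Define two unitaries $V$ and $\hat V$, both equal to the identity on $\h\otimes\Gamma^{<m}$. On the fibre over $\varsigma$, each is an open-loop evolution from $t_m$ to $T$. The coefficients of $V$ are determined by the record $\varsigma$, and those of $\hat V$ by $\varsigma$ with its last point removed.

The amplitudes for $U^{(m)}$ and $U^{(m-1)}$ agree up to and including the $m$th count. Call their common value just after that count $v(\varsigma)$. On the fibre over $\varsigma$, both $V^*U^{(m)}$ and $\hat V^*U^{(m-1)}$ send $u\otimes e(f)$ to $v(\varsigma)\otimes e(f1_{[t_m,T]})$. Their components in $\h\otimes\Gamma^{<m}$ agree as well. Thus $U^{(m)}=V\hat V^*U^{(m-1)}$, and every $U^{(m)}$ is unitary by induction.

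If $\psi$ has at most $m$ photons, then $U_T^*\psi=U^{(m)*}\psi$, and so $\|U_T^*\psi\|=\|\psi\|$. Such vectors are dense.
\end{proof}

\section{Conclusion}

For controlled flows, unitarity is a property of the closed loop which cannot be read off from the It\=o table. For finite-dimensional systems with bounded coefficients, it holds for all counting feedback and all Hamiltonian feedback. It also holds for memoryless Borel feedback to the coupling, under the condition on $S$ in Theorem \ref{thm:L}. In the smooth single-channel setting of Theorem \ref{thm:S}, it fails exactly when the loop moves an eigenphase of the scattering matrix.

When it fails, the readout statistics and the conditional states are still defined, since they require only an isometry. What is lost is the unitary equivalence of the two pictures. For the same reason, the Hamiltonian formulation of controlled components proposed in \cite[Section 6]{G} cannot in general supply a unitary propagator solving (\ref{qsde}). Observation \ref{obs:delay} shows that the non-unitary examples are nevertheless the zero-delay limits of unitary loops.

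We have not treated infinite-dimensional systems, for which the rank bound in Lemma \ref{lem:flux} is unavailable. Nor have we treated general operator-valued scattering in several homodyne channels, or merely Borel $L$ in Theorem \ref{thm:S}(b).

\end{document}
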